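# A SHORT PROOF OF A CORRECTED CONSISTENCY THEOREM FOR SELECTING THE NUMBER OF CHANGE-POINTS VIA SAMPLE-SPLITTING

Claude

*Autonomous unpublished manuscript*

The main theorem of Zou, Wang and Li (2020) states that cross-validation between odd and even observations consistently selects the number of change-points. We show that the statement is false as printed, and give a short, self-contained proof of a corrected version. The correction asks that the bias from misplaced change-points be negligible when their number is correctly specified. For least-squares segmentation we derive this from the original hypotheses, read as in the original proof. We also restrict the number of candidate models and the size of jumps at odd locations. These two restrictions hold automatically for boundedly many candidates and even locations, the setting that the original argument addresses. None of the three conditions can simply be dropped. The proof compares the validation error directly with the estimation loss. It uses one elementary lemma, needs no additional moments, and allows the number of change-points to diverge.

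*Key words and phrases.* Cross-validation, estimation loss, maximal inequality, multiple change-point model, selection consistency.

## 1. Introduction

A segmentation algorithm can usually return any requested number of change-points, so the practical question is how many to request. The classical answer is a Schwarz-type penalty (Yao (1988)), whose size must be matched to the model and the noise. Zou, Wang and Li (2020), hereafter ZWL, dispensed with the penalty. Their procedure, cross-validation with order-preserved sample-splitting (COPSS), fits on the odd observations, validates on the even ones, and then exchanges the roles. Their Theorem 1 asserts consistency for every detection algorithm that locates the true changes reasonably well and fits enough noise when given too many.

The published proof splits the validation error into four sums of squares and cross-products, and bounds each for underfitted and for overfitted models. These eight bounds rest on two lemmas with seven parts in all, proved in a supplement. They also use a maximal inequality of Yao and Au (1989) and a multivariate Darling–Erdős theorem.

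The closest later work is Pein and Shah (2025). They observed that the argument needs even change-point locations, questioned its extension to diverging numbers of change-points and candidates, and proved that large jumps at odd locations can make COPSS inconsistent. Building on ZWL, they proved consistency of a modified criterion under a Bernstein moment condition and a five-part precision assumption. Chen, Jia, Wang and Zou (2024) studied the weaker goal of controlling overestimation.

This article takes a shorter route. Given the training half, the validation error is a constant, plus the estimation loss, plus a cross term of the order of the square root of that loss. It is therefore enough to compare losses. Each loss is the sum of two nonnegative terms, a bias and a fitted noise. Too few change-points make the first large, and too many make the second large, so in each case the other term can be discarded.

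The ingredients have precedents. Comparing hold-out error with loss is standard (Yang (2007)), and our summability condition on the candidates is of the type used by Li (1987). The bounds for a missed change and for inserting the true changes have counterparts in Lemmas 4(i) and 5(iii) of ZWL. We prove both directly.

We do not prove the printed statement verbatim, because it is false. It already fails for Gaussian noise, one unit jump at an even location, and two candidates (Section 4.1). Its hypotheses let the model of correct size have so much bias that a larger model predicts better. Theorem 1 below restores consistency under a condition on this bias and a design assumption on the candidates and the odd locations. It also shows that, without the bias condition, a ratio of losses decides whether COPSS succeeds. Theorem 2 verifies the bias condition for least squares and for sufficiently precise algorithms.

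Section 2 fixes the model and the criterion, and Section 3 states the results. Section 4 gives two counterexamples and Section 5 some final remarks. The theorems are proved in the Appendix.

*Notation.* For a vector $\mathbf x\in\mathbb R^d$, let $\|\mathbf x\|$ be the Euclidean norm and $\|\mathbf x\|_{\mathbf W}^2=\mathbf x^\top\mathbf W_n\mathbf x$, where $\mathbf W_n$ is a positive definite weight matrix. For $T\times d$ arrays with rows $\mathbf A_i$ and $\mathbf B_i$, put
$$\langle\mathbf A,\mathbf B\rangle=\sum_{i=1}^T\mathbf A_i^\top\mathbf W_n\mathbf B_i,\qquad |\mathbf A|^2=\langle\mathbf A,\mathbf A\rangle .$$
Every $T\times T$ orthogonal projection matrix, acting on the left, is an orthogonal projection for this inner product. The average of the rows in $(a,b]$ is $\bar{\mathbf A}_{a,b}$.

A set $\mathcal T\subset\{1,\dots,T-1\}$ cuts $(0,T]$ into cells. The projection $P_{\mathcal T}$ replaces each row by its cell average, and
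$$\mathcal S^2_{\mathbf A}(\mathcal T)=|\mathbf A-P_{\mathcal T}\mathbf A|^2=|\mathbf A|^2-|P_{\mathcal T}\mathbf A|^2 .$$
Let $\ell(x)=\log\log\max(x,e^e)$. Then $\ell\ge1$, $\ell$ is nondecreasing and $\ell(x)/x$ is decreasing. We abbreviate "with probability tending to one" to w.h.p. The minimum of an empty set is $+\infty$.

## 2. Model and selection criterion

### 2.1. Model

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent, with $n=2T$. As in ZWL, the criterion is computed from scores $\mathbf s_i=\mathbf s(\boldsymbol\gamma;\mathbf Z_i)\in\mathbb R^d$, where $d$ is fixed and $\boldsymbol\gamma$ is nonrandom. They satisfy
$$\mathrm E\,\mathbf s_i=\boldsymbol\mu_j^*,\qquad \mathrm{Cov}(\mathbf s_i)=\boldsymbol\Sigma_j^*,\qquad \tau_j^*<i\le\tau_{j+1}^*,\quad j=0,\dots,K_n,$$
with $\tau_0^*=0$ and $\tau^*_{K_n+1}=n$. All these parameters may depend on $n$.

Let $\underline\lambda_n$ and $\overline\lambda_n$ be the shortest and longest segment lengths, and let $\underline\Delta_n=\min_j\|\boldsymbol\mu_j^*-\boldsymbol\mu_{j-1}^*\|^2$. Let $\overline\sigma$ be the largest eigenvalue among the $\boldsymbol\Sigma_j^*$, and let $\underline\omega_n,\overline\omega_n$ be the extreme eigenvalues of $\mathbf W_n$. We take $\underline\lambda_n\ge2$, so that both halves of the sample meet every segment.

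Arrange the odd and the even scores in $T\times d$ arrays
$$\mathbf X^H=\boldsymbol\theta^H+\mathbf U^H,\qquad \boldsymbol\theta^H=\mathrm E\,\mathbf X^H,\qquad H\in\{O,E\}.$$
The change-points of $\boldsymbol\theta^O$ are $\lceil\tau_j^*/2\rceil$, and those of $\boldsymbol\theta^E$ are $\lfloor\tau_j^*/2\rfloor$. In statements about one half we drop $H$ and write $\mathcal T^*=\{t_1<\dots<t_{K_n}\}$ for its change-points, with $t_0=0$ and $t_{K_n+1}=T$.

### 2.2. Criterion and estimation loss

Let $K_n^{\mathrm U}\ge2$ be the largest candidate, with $1\le K_n\le K_n^{\mathrm U}$. For each $L\le K_n^{\mathrm U}$, a detection algorithm uses half $H$ alone to produce a set $\widehat{\mathcal T}_L^H$ of $L$ points. Denote its projection by $P_L^H$. The COPSS estimate $\widehat K_n$ is any minimizer over $1\le L\le K_n^{\mathrm U}$ of
$$\mathrm{CV}(L)=|\mathbf X^E-P_L^O\mathbf X^O|^2+|\mathbf X^O-P_L^E\mathbf X^E|^2 .$$
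The weight $\mathbf W_n$ in this criterion may depend on all the data. Limits involving it are then understood in probability.

We compare $\mathrm{CV}(L)$ with the estimation loss
$$R(L)=\sum_H|\boldsymbol\theta^H-P_L^H\mathbf X^H|^2=\sum_H\Big\{|\boldsymbol\theta^H-P_L^H\boldsymbol\theta^H|^2+|P_L^H\mathbf U^H|^2\Big\}.\tag{1}$$
The smallest loss of a wrong size and the bias at the correct size are
$$\underline R=\min_{L\ne K_n}R(L),\qquad B_n=\sum_H|\boldsymbol\theta^H-P_{K_n}^H\boldsymbol\theta^H|^2 .$$

## 3. Consistency of cross-validation

### 3.1. Assumptions

Put $Q_n=K_n^{\mathrm U}-K_n$. The first three assumptions are those of ZWL. The fourth is the hypothesis stated inside their Theorem 1, including their condition (10).

**Assumption 1 (Noises).** The $\boldsymbol\Sigma_j^*$ are positive definite. For some integer $m\ge2$ and constant $M$, we have $\mathrm E\|\boldsymbol\Sigma_j^{*-1/2}(\mathbf s_i-\boldsymbol\mu_j^*)\|^{2m}\le M$ whenever $\tau_j^*<i\le\tau_{j+1}^*$.

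**Assumption 2 (Detection precision).** There are positive numbers $\delta_{q,n}$ such that w.h.p., in both halves and for all $0\le q\le Q_n$, every $t_j$ is within $\delta_{q,n}$ of a point of $\widehat{\mathcal T}_{K_n+q}$.

**Assumption 3 (Minimum signal).** $\underline\lambda_n\underline\omega_n\underline\Delta_n\big/\big(K_n\overline\omega_n\overline\sigma\,\overline\lambda_n^{2/m}\big)\to\infty$.

**Assumption 4 (Overfitting).** There are positive numbers $\alpha_{q,n}$ with $K_n\ell(\delta_{q,n})=o(\alpha_{q,n})$ uniformly in $1\le q\le Q_n$, and a constant $c>0$, such that w.h.p., in both halves,
$$\mathcal S^2_{\mathbf U}(\mathcal T^*)-\mathcal S^2_{\mathbf U}(\widehat{\mathcal T}_{K_n+q}\cup\mathcal T^*)\ge c\,\overline\omega_n\overline\sigma\,\alpha_{q,n},\qquad 1\le q\le Q_n.\tag{2}$$

We have made three conventions explicit. The moment bound is uniform, the iterated logarithm is truncated below at one, and the requirements hold uniformly in $q$. The last is no restriction when $Q_n$ is bounded.

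Choosing a wrong size will be shown to cost at least a constant multiple of
$$a_n=\min\{\underline\lambda_n\underline\omega_n\underline\Delta_n,\ \overline\omega_n\overline\sigma\,\underline\alpha_n\},\qquad\text{where }\ \underline\alpha_n=\min_{1\le q\le Q_n}\alpha_{q,n}.$$
Assumptions 3 and 4 give
$$K_n\overline\omega_n\overline\sigma=o_p(a_n).\tag{3}$$

**Assumption 5 (Design).**

(a) $\sum_{q=1}^{Q_n}\alpha_{q,n}^{-m}\to0$.

(b) $\sum_{j:\,\tau_j^*\text{ odd}}\|\boldsymbol\mu_j^*-\boldsymbol\mu_{j-1}^*\|_{\mathbf W}^2=o_p(a_n)$.

**Remark 1.** Assumption 5 is automatic in the setting of the published proof. That proof compares $K_n$ with one $L$ at a time, which suffices for boundedly many candidates. It also gives both halves the same mean, which amounts to even locations.

More generally, (a) follows from Assumption 4 whenever $K_n^{\mathrm U}=O(K_n^m)$. For $\alpha_{q,n}=\log\log\overline\lambda_n$, it allows $Q_n=o\{(\log\log\overline\lambda_n)^m\}$. By (3), part (b) holds at arbitrary locations if the squared jumps are uniformly $O(\overline\sigma)$. Section 4.2 shows that (a) cannot be dropped. For (b), see Theorem 2 of Pein and Shah (2025).

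### 3.2. Theoretical results

**Theorem 1.** *Suppose that Assumptions 1–5 hold.*

(i) *If $B_n=o_p(a_n)$, then $\Pr(\widehat K_n=K_n)\to1$.*

(ii) *With no condition on $B_n$, there is a constant $c'>0$ such that $\underline R\ge c'a_n$ w.h.p. Moreover, for every $\epsilon\in(0,1)$,*
$$\Pr\{\widehat K_n\ne K_n,\ R(K_n)\le(1-\epsilon)\underline R\}\to0,$$
$$\Pr\{\widehat K_n=K_n,\ R(K_n)\ge(1+\epsilon)\underline R\}\to0 .$$

Part (i) is the corrected form of the theorem of ZWL. Part (ii) settles the outcome unless $R(K_n)/\underline R$ is close to one. Since $R(K_n)\ge B_n$, it shows that consistency forces $B_n<(1+\epsilon)\underline R$ w.h.p. A bound on the bias is thus a requirement of the procedure itself.

The next result supplies that bound in two main cases.

**Theorem 2.** *Suppose that Assumptions 1–5 hold. Then $B_n=o_p(a_n)$, and hence $\Pr(\widehat K_n=K_n)\to1$, in each of the following cases.*

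(a) *In both halves $\mathcal S^2_{\mathbf X}(\widehat{\mathcal T}_{K_n})\le\mathcal S^2_{\mathbf X}(\mathcal T^*)$, and $K_n\ell(\delta_{0,n})=o(\underline\alpha_n)$.*

(b) $\delta_{0,n}\sum_{j=1}^{K_n}\|\boldsymbol\mu_j^*-\boldsymbol\mu_{j-1}^*\|_{\mathbf W}^2=o_p(a_n)$.

**Remark 2.** Least-squares segmentation, called optimal partitioning by ZWL, satisfies the inequality in (a) by definition. The rate in (a) is their hypothesis for $q=0$, read with $\alpha_{0,n}=O(\underline\alpha_n)$ as in their proof and examples. For this algorithm, therefore, no condition on the bias has to be added.

Case (b) is essentially Assumption 3(iii) of Pein and Shah (2025). When $K_n$, the means, the covariances and $\mathbf W_n$ are fixed, it covers any algorithm with localization error $O_p(1)$ at $L=K_n$: take $\delta_{0,n}=a_n^{1/2}$.

## 4. Counterexamples

In both examples $d=1$, $\mathbf W_n=1$, $n=4t$, $K_n=1$, $\tau_1^*=2t$ and $\mu_0^*=0$. Each half changes at $t$, so Assumption 5(b) holds. Let $S_k$ be the partial sums of the noise in the training half. For $k\le t$ they are also partial sums of the data, so an algorithm may use them.

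### 4.1. The printed statement fails

Take independent standard normal noise, $\mu_1^*=1$, $K_n^{\mathrm U}=2$ and $\delta=\lceil\log n\rceil$. Let $\hat k$ maximize $S_k^2/k$ over $k\le t/2$, and set
$$\widehat{\mathcal T}_1=\{t+\delta\},\qquad \widehat{\mathcal T}_2=\{\hat k,t\}.$$
The theorem of Darling and Erdős (1956) implies $S_{\hat k}^2/\hat k=\{2+o_p(1)\}\log\log n$. By Doob's inequality, the other two cells contribute $O_p(1)$ to $|P_2\mathbf U|^2$. Also $|P_{\mathcal T^*}\mathbf U|^2=O_p(1)$.

Thus (2) holds with $\alpha_{1,n}=\log\log n$. All the printed hypotheses, and Assumption 5, hold with $m=3$, $\delta_{q,n}=\delta$ and $\alpha_{q,n}=\log\log n$ for $q=0,1$. However,
$$R(1)\ge B_n=\frac{2t\delta}{t+\delta}\sim2\log n,\qquad R(2)=O_p(\log\log n).$$
Theorem 1(ii) gives $\Pr(\widehat K_n=K_n)\to0$.

The step of ZWL that fails here is their Lemma 4(iv). It asserts that $\mathcal S^2_{\mathbf X^E}(\widehat{\mathcal T}^O_{K_n})-\mathcal S^2_{\mathbf X^E}(\mathcal T^*)=o_p(\log\log n)$. In this example the difference is $\{1+o_p(1)\}\log n$.

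### 4.2. Too many candidates

Fix $m\ge2$ and let $\mu_1^*=\log n$. Take i.i.d. centered noise with support $\{-1,0,1,\dots\}$ and $\Pr(U_i\ge x)\asymp x^{-2m}(\log x)^{-2}$ as $x\to\infty$. Assumptions 1 and 3 hold. Regard the noise in each half as the beginning of an infinite i.i.d. sequence.

For now, fix a large integer $b$ and let $Q_n=Q=\lceil b^{2m}(\log b)^3\rceil$. Let $i_1$ be the first $k$ with $S_k^2\ge b^2k$. For $q\ge2$, let $i_q$ be the first $k>i_{q-1}+q$ with
$$S_{k-q+1}=\dots=S_{k-1}=0,\qquad S_k=b .$$
These times are almost surely finite, because $\limsup_k S_k^2/k=\infty$ and a centered integer random walk is recurrent. Put
$$\widehat{\mathcal T}_1=\{t\},\qquad \widehat{\mathcal T}_{1+q}=\{i_q-q+1,\dots,i_q,t\},\quad 1\le q\le Q.$$
If $i_Q\ge t$, which has vanishing probability, choose the latter sets arbitrarily. Then $B_n=0$, and Assumption 2 holds with $\delta_{q,n}=1$.

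As $n\to\infty$, removing the first $i_q=O_p(1)$ terms changes the average over $(0,t]$ by $O_p(1/t)$. Hence the left side of (2) is at least $b^2+o_p(1)$. For $q\ge2$, the fit is zero before $i_q$ and equals $b$ at $i_q$. Expanding the squares and using $U_i\ge-1$ gives
$$\mathrm{CV}(1+q)-\mathrm{CV}(1)=2b\big(b-U^E_{i_q^O}-U^O_{i_q^E}\big)+o_p(1)\le2b\big(b+1-U^E_{i_q^O}\big)+o_p(1).$$
Given the odd half, the variables $U^E_{i_q^O}$ are independent copies of the noise. Therefore
$$\limsup_{n\to\infty}\Pr(\widehat K_n=1)\le\{1-\Pr(U_1\ge b+2)\}^{Q-1},$$
and the right side tends to zero as $b\to\infty$.

Now let $b=b_n\to\infty$ sufficiently slowly. Assumptions 1–4 hold with $\alpha_{q,n}=b_n^2$, and $B_n=0$, but $\Pr(\widehat K_n=K_n)\to0$. Here $\sum_q\alpha_{q,n}^{-m'}\to0$ for every $m'>m$, so the exponent in Assumption 5(a) cannot be increased.

## 5. Concluding remarks

Under Assumptions 1–5, COPSS compares the correct size with the others as the estimation loss does, up to near ties. Consistency then follows from two lower bounds and one upper bound on that loss.

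Three matters lie outside this article. First, condition (2) is a hypothesis here, as it is in Theorem 1 of ZWL. Its verification for particular algorithms is the subject of their Theorem 2, which we neither use nor reprove. Second, Theorem 1(ii) does not decide the boundary case $R(K_n)/\underline R\to1$. Third, jumps at odd locations that violate Assumption 5(b) call for a different criterion, such as that of Pein and Shah (2025).

## APPENDIX: PROOFS

We use three textbook inequalities. Ville's inequality states that a nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$. For independent centered real variables $y_i$ with partial sums $S_k$, the inequalities of Doob and of Marcinkiewicz and Zygmund state that
$$\mathrm E\max_{k\le N}S_k^2\le4\,\mathrm ES_N^2,\qquad \mathrm ES_N^{2m}\le C_m\,\mathrm E\Big(\sum_{i\le N}y_i^2\Big)^m .$$

Our only lemma is a moment form of the upper law of the iterated logarithm, of the kind studied by Siegmund (1969). The supermartingale in its proof is that of Bercu and Touati (2008); see also Delyon (2009).

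**Lemma 1.** *Let $y_1,y_2,\dots$ be independent and centered, with $\mathrm Ey_i^2\le1$ and $\mathrm Ey_i^4\le\kappa$. Then, for an absolute constant $C$,*
$$\mathrm E\sup_{k\ge1}\frac{S_k^2}{k\,\ell(k)}\le C(1+\kappa).$$

**Proof.** Let $V_k=\sum_{i\le k}y_i^2$ and $G=\sup_{r\ge0}2^{-r}|V_{2^r}-\mathrm EV_{2^r}|$. Summing variances gives $\mathrm EG^2\le\sum_r\kappa2^{-r}=2\kappa$.

We have $e^{x-x^2/2}\le1+x$ for $x\ge0$, and $e^x\le1+x+x^2/2$ for $x\le0$. Thus $e^{x-x^2/2}\le1+x+x^2/2$ for all $x$, and $\exp\{uS_k-u^2(V_k+k)/2\}$ is a supermartingale for every real $u$. For integers $r\ge0$, put $g_r=\log(r+3)$ and $u_r=(g_r/2^r)^{1/2}$, and define
$$Y=\sup_{r,k}\big\{u_r|S_k|-u_r^2(V_k+k)/2-2g_r\big\}_+ .$$
Ville's inequality with $u=\pm u_r$ gives $\Pr(Y>x)\le2e^{-x}\sum_r(r+3)^{-2}\le e^{-x}$ for $x\ge0$. Hence $\mathrm EY^2\le2$.

If $2^{r-1}<k\le2^r$, then $V_k+k\le2^r(2+G)$, so $u_r|S_k|\le g_r(3+Y+G)$. This says that $S_k^2\le2^rg_r(3+Y+G)^2$. Since $2^rg_r\le Ck\ell(k)$, the lemma follows. □

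From now on $K=K_n$, and $C$ depends only on $d$, $m$ and $M$. Divide $\mathbf W_n$ by $\overline\omega_n$ and the scores by $\overline\sigma^{1/2}$, keeping the estimated sets unchanged. We may then assume $\overline\omega_n=\overline\sigma=1$. Thus $\|\cdot\|_{\mathbf W}\le\|\cdot\|$, and each noise coordinate has variance at most one and $2m$th moment at most $M$.

For a nonrandom unit vector $e\in\mathbb R^T$, apply the Marcinkiewicz–Zygmund inequality to each coordinate, and then Jensen's inequality with weights $e_i^2$. In either half this gives
$$\mathrm E\Big\|\sum_ie_i\mathbf U_i\Big\|^{2m}\le C.\tag{4}$$

**Proof of Theorem 1.** Fix a training half $\mathbf X=\boldsymbol\theta+\mathbf U$, and call the other half $\mathbf X'=\boldsymbol\theta'+\mathbf U'$. Let $\lambda\ge\underline\lambda_n/3$ be the shortest segment length in the training half. Its share of the loss (1) is
$$r_L=|\boldsymbol\theta-P_L\mathbf X|^2=|\boldsymbol\theta-P_L\boldsymbol\theta|^2+|P_L\mathbf U|^2 .$$

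*Step 1: too few change-points.* Suppose that $\widehat{\mathcal T}_L$ has no point at distance less than $\lambda/4$ from some $t_j$. With $k=\lceil\lambda/4\rceil$, the array $P_L\boldsymbol\theta$ is then constant on $(t_j-k,t_j+k]$. On this interval $\boldsymbol\theta$ takes each of the values $\boldsymbol\mu_{j-1}^*$ and $\boldsymbol\mu_j^*$ exactly $k$ times. Hence
$$r_L\ge|\boldsymbol\theta-P_L\boldsymbol\theta|^2\ge\frac k2\|\boldsymbol\mu_j^*-\boldsymbol\mu_{j-1}^*\|_{\mathbf W}^2\ge\frac{\underline\lambda_n\underline\omega_n\underline\Delta_n}{24}.\tag{5}$$
The $K$ neighborhoods of radius $\lambda/4$ are disjoint, so (5) holds for every $L<K$.

*Step 2: too many change-points.* Let $\xi_j$ be the maximum of $(b-a)\|\bar{\mathbf U}_{a,b}\|^2/\ell(b-a)$ over all intervals $(a,b]\subset(0,T]$ with $a=t_j$ or $b=t_j$. Lemma 1, applied to each coordinate on each side of $t_j$, gives $\mathrm E\xi_j\le C$. Thus $\Xi=\sum_{j=1}^K\xi_j=O_p(K)$.

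Let $L=K+q$ with $q\ge0$, and let $\widetilde P_L$ be the projection for $\widehat{\mathcal T}_L\cup\mathcal T^*$. Insert the missing $t_j$ into $\widehat{\mathcal T}_L$ one at a time. Each insertion splits a cell into parts of lengths $k$ and $k'$. On the event in Assumption 2, $k_0=\min(k,k')\le\delta_{q,n}$. The squared norm of the projected noise increases by
$$\frac{kk'}{k+k'}\big\|\bar{\mathbf U}_{t_j-k,t_j}-\bar{\mathbf U}_{t_j,t_j+k'}\big\|_{\mathbf W}^2\le2k_0\Big\{\frac{\ell(k)}k+\frac{\ell(k')}{k'}\Big\}\xi_j\le4\ell(k_0)\xi_j .$$
Summing the increments, we obtain w.h.p., simultaneously for $0\le q\le Q_n$,
$$|\widetilde P_L\mathbf U|^2\le|P_L\mathbf U|^2+4\ell(\delta_{q,n})\,\Xi.\tag{6}$$
The left side of (2) is at most $|\widetilde P_L\mathbf U|^2$. By Assumption 4, w.h.p.,
$$r_{K+q}\ge c\,\alpha_{q,n}-4\ell(\delta_{q,n})\,\Xi\ge\frac c2\,\alpha_{q,n},\qquad1\le q\le Q_n.\tag{7}$$
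Together, (5) and (7) give $\underline R\ge c'a_n$ w.h.p.

*Step 3: validation error tracks the loss.* Put $\mathbf F_L=\boldsymbol\theta-P_L\mathbf X$ and $\mathbf h=\boldsymbol\theta'-\boldsymbol\theta$. The array $\mathbf h$ has one nonzero row for each odd $\tau_j^*$, equal to that jump up to sign. So $|\mathbf h|^2=o_p(a_n)$ by Assumption 5(b). Expanding the square gives
$$|\mathbf X'-P_L\mathbf X|^2=|\mathbf U'+\mathbf h|^2+r_L+2\langle\mathbf U'+\mathbf h,\mathbf F_L\rangle.\tag{8}$$
Let $\Pi_L$ project onto the column space of $\mathbf F_L$, and put $\rho_L=|\Pi_L\mathbf U'|$. Since $\Pi_L\mathbf F_L=\mathbf F_L$, the last term of (8) is at most $2(\rho_L+|\mathbf h|)\,r_L^{1/2}$ in absolute value.

This column space has dimension at most $d$ and is determined by the training half. Conditioning on that half and applying (4) to an orthonormal basis gives $\mathrm E\rho_L^{2m}\le C$. Therefore
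$$\sum_{L\le K}\rho_L^2=O_p(K),\qquad \mathrm E\sum_{q=1}^{Q_n}\Big(\frac{\rho_{K+q}^2}{\alpha_{q,n}}\Big)^m\le C\sum_{q=1}^{Q_n}\alpha_{q,n}^{-m}\to0 .$$
By (3) and (7), $\max_L\rho_L^2/(r_L+a_n)=o_p(1)$. The last term of (8) is thus $o_p(1)(r_L+a_n)$, uniformly in $L$.

Add (8) over the two halves and use $\underline R\ge c'a_n$. There are a random variable $A_n$ and a nonnegative $\eta_n=o_p(1)$, both free of $L$, such that w.h.p.
$$|\mathrm{CV}(L)-A_n-R(L)|\le\eta_n\max\{R(L),\underline R\}\qquad\text{for all }L.\tag{9}$$
Work on the event that (9) holds, $\underline R>0$ and $\eta_n<\epsilon/3$. Then $\min_{L\ne K}\mathrm{CV}(L)-A_n$ lies between $(1-\eta_n)\underline R$ and $(1+\eta_n)\underline R$.

If $R(K)\le(1-\epsilon)\underline R$, then $\mathrm{CV}(K)-A_n\le(1-\epsilon+\eta_n)\underline R$. This is below that range, so $\widehat K_n=K$. If $R(K)\ge(1+\epsilon)\underline R$, then $\mathrm{CV}(K)-A_n\ge(1-\eta_n)(1+\epsilon)\underline R$. This is above the range, so $\widehat K_n\ne K$. Part (ii) is proved.

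*Step 4: the correct number of change-points.* Suppose that $B_n=o_p(\underline\lambda_n\underline\omega_n\underline\Delta_n)$. By (5), w.h.p. each of the $K$ neighborhoods in Step 1 contains a point of $\widehat{\mathcal T}_K$, and hence exactly one. Put $n_j=t_{j+1}-t_j$. The $j$th estimated cell then has length at least $n_j/2$ and lies in the nonrandom window $(t_j-n_j,t_{j+1}+n_j]\cap(0,T]$.

Let $D_j$ be the largest Euclidean norm of a partial sum of the $\mathbf U_i$ in this window, started at its left end. Doob's inequality gives $\mathrm ED_j^2\le12dn_j$. The noise sum over the cell has norm at most $2D_j$. So, w.h.p.,
$$|P_K\mathbf U|^2\le\sum_{j=0}^K\frac{8D_j^2}{n_j}=O_p(K).\tag{10}$$
If $B_n=o_p(a_n)$, then (1), (3) and (10) give $R(K)=o_p(a_n)$. Part (i) now follows from part (ii). □

**Proof of Theorem 2.** (a) Fix a half, and write $P=P_K$, $P_*=P_{\mathcal T^*}$ and $\widetilde P=\widetilde P_K$. Both $\widetilde P-P$ and $\widetilde P-P_*$ are orthogonal projections onto subspaces of the range of $\widetilde P$, and $\widetilde P\boldsymbol\theta=P_*\boldsymbol\theta=\boldsymbol\theta$. Subtracting $|\mathbf X-\widetilde P\mathbf X|^2$ from both sides of the assumed inequality gives
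$$|(\widetilde P-P)\mathbf X|\le|(\widetilde P-P_*)\mathbf X|=|(\widetilde P-P_*)\mathbf U|\le|\widetilde P\mathbf U| .$$
Consequently,
$$|\boldsymbol\theta-P\boldsymbol\theta|=|(\widetilde P-P)(\mathbf X-\mathbf U)|\le2|\widetilde P\mathbf U|.\tag{11}$$

The partition behind $\widetilde P$ has at most $2K+1$ cells, each inside a true segment. There are at most $(K+1)\overline\lambda_n^2$ intervals $(a,b]$ inside true segments. Hölder's inequality and (4), with the sum below taken over all these intervals, give
$$|\widetilde P\mathbf U|^2\le(2K+1)^{1-1/m}\Big[\sum_{(a,b]}\big\{(b-a)\|\bar{\mathbf U}_{a,b}\|^2\big\}^m\Big]^{1/m}=O_p\big(K\overline\lambda_n^{2/m}\big).$$
By (11) and Assumption 3, $B_n=o_p(\underline\lambda_n\underline\omega_n\underline\Delta_n)$. Hence (10) applies, and (6) with $q=0$ yields
$$|\widetilde P\mathbf U|^2=O_p\{K\ell(\delta_{0,n})\}=o_p(\underline\alpha_n).$$
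A second use of (11) gives $B_n=o_p(\underline\alpha_n)$. The two bounds together say that $B_n=o_p(a_n)$.

(b) The sum of squared jumps is at least $\underline\omega_n\underline\Delta_n$, so the hypothesis implies $\delta_{0,n}=o(\underline\lambda_n)$. By Assumption 2, w.h.p. the $j$th point of $\widehat{\mathcal T}_K$ is within $\delta_{0,n}<\lambda/4$ of $t_j$ for every $j$.

Consider the array equal to $\boldsymbol\mu_j^*$ on the $j$th estimated cell. It differs from $\boldsymbol\theta$ only in at most $\delta_{0,n}$ rows next to each $t_j$, and there by $\pm(\boldsymbol\mu_j^*-\boldsymbol\mu_{j-1}^*)$. The projection $P_K\boldsymbol\theta$ is at least as close to $\boldsymbol\theta$. Thus, w.h.p.,
$$B_n\le2\delta_{0,n}\sum_{j=1}^K\|\boldsymbol\mu_j^*-\boldsymbol\mu_{j-1}^*\|_{\mathbf W}^2=o_p(a_n).\qquad\square$$
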